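\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries A Down-Closed Constraint with No Polynomial\\
Quantum Query Speedup for Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much quantum value queries help in maximizing a monotone
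submodular function over a known down-closed family of sets. For a
cardinality constraint, \citet{JSYYZZ} attain ratio $1-1/e-\eps$ with
$\widetilde O_\eps(\sqrt n)$ quantum queries. We show that no polynomial
speedup holds for all constraints. For every large $L$ and every
$n\ge\log^{400}L$, there is a down-closed family on $n$ elements for which
a deterministic classical algorithm attains ratio $1-1/e$ with $L$ queries,
while a quantum algorithm needs $L/\operatorname{polylog}L$ queries even for
ratio $1/\log L$. The family is built for this purpose by a probabilistic
argument.

No such example exists for the larger class of XOS objectives. There, under
every known down-closed constraint, $R$ classical queries can be replaced by
$O(\sqrt{R+n})$ quantum queries at the same ratio. We also determine the
exponent left open by Jiang et al.\ for sparse cardinality budgets. For fixed
$0<\eps<1/e$, as $k$ and $n/k$ tend to infinity, ratio $1-1/e+\eps$ has
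quantum query complexity $(n/k)^{(e\eps/2+o(1))k}$.
\end{abstract}

\tableofcontents

\section{Introduction}
Many selection problems ask for a feasible set that maximizes a function
with diminishing returns. The feasible sets may be described by a size
budget, a matroid, or a system of packing constraints. All these families
are \emph{down-closed}: a subset of a feasible set is feasible. Given a
down-closed family $\cF$ on an $n$-element ground set $N$ and a nonnegative
monotone submodular function $f$, put
\[
 \OPT=\max_{S\in\cF}f(S).
\]
The family is known, and $f$ is accessed through value queries. We compare
the numbers of classical and quantum queries needed to find a feasible set
whose value is a given fraction of $\OPT$.

\paragraph{Classical value queries.}
For the constraint $|S|\le k$, the greedy algorithm attains ratio $1-1/e$
\citep{NWF}, and a fixed improvement costs superpolynomially many queries
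as $k$ and $n/k$ grow \citep{NW}. Lower bounds of this kind usually hide a
valuable set inside an otherwise symmetric function \citep{FMV,Vondrak}.
A fixed query notices the hidden set with a small probability $p$, so about
$1/p$ queries are necessary.

\paragraph{Quantum value queries.}
\citet{JSYYZZ} introduced quantum queries to this problem. Under a
cardinality constraint they attain ratio $1-1/e-\eps$ with
$\widetilde O_\eps(\min\{\sqrt n,n/k\})$ queries. For $k\le n/2$ they prove
a lower bound of $\Omega(\sqrt{n/k})$ at every constant ratio. For
$k/n\le\eps$ they prove a lower bound of $\Omega(\exp(\eps^2k/16384))$ at
ratio $1-1/e+\eps$. Their lower bounds apply the hybrid method of
\citet{BBBV} to hidden sets and have order $1/\sqrt p$. They leave open the
optimal exponents, and whether a quadratic speedup is available in the
exponential regime.

These results suggest a general rule. Submodular algorithms search for good
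elements, and the hard instances are search problems, so one might expect
\citeauthor{Grover}'s \citeyearpar{Grover} algorithm to give a quadratic
speedup under every constraint. We prove that this rule holds for XOS
objectives and fails for submodular objectives.

\subsection{Our results}
We use the exact digital value oracle of \citet{JSYYZZ}, recalled in
Section~\ref{sec:prelim}. Infeasible sets may be queried, and only queries
are counted. Logarithms are binary.

\begin{theorem}\label{thm:main}
For every sufficiently large integer $L$ and every $n\ge\log^{400}L$, there
is a down-closed family $\cF$ on $n$ elements with the following properties.
\begin{enumerate}[label=(\roman*)]
\item A deterministic classical algorithm attains ratio $1-1/e$ over $\cF$
for every nonnegative monotone submodular function, using at most $L$ queries.
\item A quantum algorithm that attains ratio $1/\log L$ over $\cF$ with
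probability at least $1/L$, for every normalized monotone submodular
function, makes at least $L/\log^{400}L$ queries in the worst case.
\end{enumerate}
\end{theorem}

Taking $L=n$ gives a constraint for which $n$ classical queries attain
$1-1/e$, while every constant ratio needs $n/\operatorname{polylog}n$
quantum queries. In this case all but $\operatorname{polylog}n$ elements are
padding. Taking $L=2^{\lfloor n^{1/400}\rfloor}$ gives a superpolynomial task
on which quantum queries save at most a factor $n$, even if they may lose a
factor $n^{\Omega(1)}$ in value. To our knowledge, all earlier quantum lower
bounds for submodular maximization leave room for a quadratic speedup.

Let $R_\alpha(\cF)$ and $Q_\alpha(\cF)$ denote the bounded-error classical
and quantum query complexities of ratio $\alpha$. Every speedup between none
and quadratic also occurs.

\begin{corollary}\label{cor:all}
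Let $L,n$ be as in Theorem~\ref{thm:main}, and let $L'$ be an integer with
$L\le L'\le L^2$. There is a down-closed family $\cF'$ on $n$ elements such
that
\[
 Q_\alpha(\cF')=\widetilde\Theta(L),\qquad
 R_\alpha(\cF')=\widetilde\Theta(L')
\]
for all $\alpha\in[1/\log L,\,1-1/e]$. The hidden factors are polynomial in
$\log L$.
\end{corollary}

A function is \emph{XOS} if it is a maximum of nonnegative additive
functions. This class contains the normalized monotone submodular functions.
The next theorem shows that it admits no analogue of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:xos}
Let $\cF$ be a down-closed family on $n$ elements, and let $0<\alpha\le1$.
Suppose that $R$ classical queries suffice to attain ratio $\alpha$ over
$\cF$, with probability at least $2/3$, for every XOS function. Then
$O(\sqrt{R+n})$ quantum queries suffice for the same guarantee.
\end{theorem}

Finally, we settle the exponent for sparse cardinality budgets.

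\begin{theorem}\label{thm:card}
Fix $0<\eps<1/e$ and put $\alpha=1-1/e+\eps$. For the constraint $|S|\le k$,
as $k\to\infty$ and $n/k\to\infty$,
\[
 Q_\alpha=(n/k)^{(e\eps/2+o(1))k},\qquad
 R_\alpha=(n/k)^{(e\eps+o(1))k}.
\]
\end{theorem}

The classical rate is essentially due to \citet{NW}, and our proof adapts
their algorithm and hard instance. In this regime, the exponent
$\eps^2k/16384$ of \citet{JSYYZZ} can therefore be raised to
$(e\eps/2-o(1))\,k\ln(n/k)$, and no further.

The family in Theorem~\ref{thm:main} is not explicit, and we make no
corresponding claim for matroids or other standard constraints. We have not
optimized the exponent $400$. We do not determine the exponent for
unconstrained non-monotone maximization above ratio $1/2$.

\subsection{Related work}
\paragraph{Limits of quantum speedups.}
Parity is the standard example of a problem with no asymptotic quantum query
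speedup \citep{BBCMW}. In optimization, \citet{GKNS} rule out a speedup over
gradient descent for nonsmooth convex functions in high dimension. Their
instances reveal a sequence of hidden directions one at a time. Our
instances instead hide one short certificate. The closest lower bound is
that of \citet{BS}: for fixed $\ell$ and a large alphabet, the $\ell$-sum
problem and its orthogonal-array generalizations require
$\Omega(m^{\ell/(\ell+1)})$ quantum queries on $m$ variables.
Section~\ref{sec:terms} studies a variant with growing strength, a small
alphabet, and few approximate certificates. Our proof for this variant
tracks Fourier supports, in the spirit of \citet{Zhandry}.

\paragraph{Structure of submodular functions.}
\citet{BH} construct matroids in which any chosen members of a large family
of nearly disjoint sets have small rank. Lemma~\ref{lem:valley} is a variant
of their construction. It accepts fractional inputs, so it can be composed,
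and each of its values depends on few of the choices. \citet{BDFKNR} show
that XOS functions can be polynomially far from submodular functions.
Lemma~\ref{lem:grid} uses a gap of this type. Its base case is the locally
greedy argument of \citet{FNW}.

\subsection{Technique overview}
\paragraph{Making the objective commit to an assignment.}
Consider an $s\times s$ grid whose feasible sets are transversals, with one
cell in each row. If all transversals have value at most one, a single row
can still have value $s$. For an XOS function all rows can have this value
at once. For a submodular function they cannot. A grid therefore acts as a
variable, and the objective must choose a fractional value for it.

Our constraint has many grids and a much larger number of \emph{terms}. A
term prescribes one row in each of a few grids and contributes one feasible
set. The terms are chosen so that every fractional assignment correlates
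with few of them. A classical algorithm reads all grids, queries those few
terms, and competes with the remaining feasible sets by greedy selection.

\paragraph{Hiding a term from quantum queries.}
In the hard instance, a random assignment is modified to satisfy one term.
The modification cannot be seen from any $2s$ variables of that term. We
show that a quantum algorithm behaves as it would on a uniform assignment,
unless its number of queries is nearly the number of variables.

\paragraph{Using a small ground set.}
We represent cells and terms by nearly disjoint sets. A two-level submodular
function gives a large value to the feasible set of a term exactly when the
term is satisfied. Every value of this function, including its values on
infeasible sets, can be computed from $s^{O(1)}$ variables. This transfers
the lower bound to value queries.

\subsection{Paper structure}
Section~\ref{sec:prelim} fixes the model and states the cited tools.
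Section~\ref{sec:terms} constructs the terms. Section~\ref{sec:constraint}
defines the constraint and analyzes the classical algorithm.
Section~\ref{sec:lower} proves Theorem~\ref{thm:main} and
Corollary~\ref{cor:all}. Section~\ref{sec:quadratic} proves
Theorems~\ref{thm:xos} and~\ref{thm:card}.

\section{Preliminaries and oracle model}\label{sec:prelim}
\subsection{Submodularity}
A set function $f$ is \emph{submodular} if
$f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$ for all $S,S'$. It is
\emph{monotone} if it is nondecreasing under inclusion, and
\emph{normalized} if $f(\varnothing)=0$. Write
$f(S\mid G)=f(S\cup G)-f(G)$. If $f$ is monotone and submodular, then
$f(\cdot\mid G)$ is normalized, monotone and submodular. In particular,
\begin{equation}\label{eq:subadd}
 f(S_1\cup\dots\cup S_m)\le f(G)+\sum_{i=1}^m f(S_i\mid G).
\end{equation}

\subsection{Oracle model}
Function values are rational and have an exact binary encoding of public
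finite width. A quantum query maps $|S\rangle|b\rangle$ to
$|S\rangle|b\oplus\operatorname{enc}(f(S))\rangle$. Operations that do not
depend on $f$ are free and may depend on $\cF$. A query bound must hold on
every execution and for every encoding width. The quantities
$R_\alpha(\cF)$ and $Q_\alpha(\cF)$ are the least bounds that suffice to
return, with probability at least $2/3$, a feasible set of value at least
$\alpha\OPT$ for every nonnegative monotone submodular $f$.

\subsection{Search, character sums, and the hybrid bound}
\begin{lemma}[\citealp{DH}]\label{lem:max}
A largest entry of a list of $m$ numbers can be found, with any fixed success
probability below one, using $O(\sqrt m)$ quantum queries to the list.
\end{lemma}

\begin{lemma}[Weil's bound; {\citealp[Theorem~5.38]{LN}}]\label{lem:weil}
If $q$ is a power of two and $p\in\F_q[X]$ has odd degree, then
\[
 \Bigl|\sum_{x\in\F_q}(-1)^{\Tr_{q/2}p(x)}\Bigr|\le(\deg p-1)\sqrt q .
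\]
\end{lemma}

\begin{lemma}[{\citealp{BBBV}; see \citealp[Section~10.1]{JSYYZZ}}]
\label{lem:hybrid}
Let $f_0$ be fixed, and let $f$ be random with $\Prb[f(S)\ne f_0(S)]\le p$
for every $S$. A quantum algorithm making $T$ queries to $f$ outputs a set
$S$ with $f(S)\ne f_0(S)$ with probability at most $p+2T\sqrt p$. For a
classical algorithm the bound is $(T+1)p$.
\end{lemma}

We also use Hoeffding's inequality: a sum of $D$ independent $[0,1]$-valued
variables exceeds its mean by $t$ with probability at most $\exp(-2t^2/D)$.

\section{A planted-term problem with short candidate lists}\label{sec:terms}
\subsection{Construction}
Throughout Sections~\ref{sec:terms}--\ref{sec:lower}, $s\ge256$ is a power
of four and $M\le2^s$ is a power of two. Put
\[
 q=s^8,\qquad D=q-1,\qquad \Sigma=\F_s,\qquad V=[D]\times[M].
\]
The members of $V$ are \emph{variables}, and an \emph{assignment} is a
string $y\in\Sigma^V$. A random string is \emph{$d$-wise uniform} if any $d$
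of its coordinates are independent and uniform. We start with a standard
trace code.

\begin{lemma}\label{lem:code}
There is a set $\cC\subseteq\Sigma^D$ of size at most $q^{2s}$ such that a
uniform member of $\cC$ is $2s$-wise uniform, and distinct members agree in
at most $D/s+4s^5$ coordinates.
\end{lemma}
\begin{proof}
Index the coordinates by $x\in\F_q\setminus\{0\}$. Let $\cC$ consist of the
strings $(\Tr_{q/s}(x\,p(x^2)))_x$, where $p\in\F_q[X]$ has degree less than
$2s$. The string depends additively on $p$, so a uniform $p$ gives a uniform
member of $\cC$. Squaring is injective, and the trace is linear and onto.
Polynomial interpolation therefore gives $2s$-wise uniformity.

The difference of two distinct strings comes from a nonzero $p$. The
polynomial $Xp(X^2)$ has odd degree less than $4s$. By
Lemma~\ref{lem:weil}, the number of $x\in\F_q$ at which its trace vanishes is
\[
 \frac1s\sum_{\lambda\in\F_s}\sum_{x\in\F_q}
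 (-1)^{\Tr_{q/2}(\lambda xp(x^2))}\le\frac qs+4s\sqrt q .
\]
One such $x$ is zero, and $q/s-1\le D/s$.
\end{proof}

Let $\Omega$ be the set of the $2^{s^2}$ polynomials of degree less than $s$
over $\F_{2^s}$. We call them \emph{seeds}. Evaluate a seed $\omega$ at
$D\le2^s$ fixed distinct points, and apply a fixed map $\F_{2^s}\to[M]$ with
fibers of equal size. The resulting string $u(\omega)\in[M]^D$ is $s$-wise
uniform when $\omega$ is uniform. Put
\[
 j_i(\omega)=(i,u_i(\omega))\in V,\qquad
 I_\omega=\{j_i(\omega):i\in[D]\}.
\]
Each seed also has a shift $b_\omega\in\Sigma^D$, to be fixed in
Lemma~\ref{lem:list}.

A \emph{term} is a pair $\tau=(\omega,c)\in\Omega\times\cC$. It prescribes
the value $\sigma_i(\tau)=c_i+b_{\omega,i}$ for the variable
$j_i(\tau)=j_i(\omega)$, for each $i\in[D]$. An assignment \emph{satisfies}
$\tau$ if it has all these values. The number of terms is at most
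$2^{s^2}s^{16s}\le2^{2s^2}$.

A \emph{fractional assignment} is a map $w:V\times\Sigma\to[0,1]$ with
$\sum_\sigma w(j,\sigma)\le1$ for every $j$. Call a term $\tau$ \emph{heavy}
for $w$ if
\[
 w(\tau):=\sum_{i=1}^D w\bigl(j_i(\tau),\sigma_i(\tau)\bigr)>\frac{3D}{s}.
\]

\subsection{The number of heavy terms}
\begin{lemma}\label{lem:list}
The shifts can be chosen so that every fractional assignment has at most
$s^3DM$ heavy terms.
\end{lemma}
\begin{proof}
We first bound the heavy terms of one seed, using the vector proof of the
Johnson bound \citep{GS}. Fix $w$ and $\omega$. The restriction of $w$ to
$I_\omega\times\Sigma$ is a vector of squared norm at most $D$. For a term
$\tau$ with seed $\omega$, define
$v_\tau(j_i(\omega),\sigma)=\one[\sigma=\sigma_i(\tau)]-1/s$. The inner
product of two such vectors is the number of agreeing prescriptions minus
$D/s$. Hence $\|v_\tau\|^2\le D$, and Lemma~\ref{lem:code} gives
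$\langle v_\tau,v_{\tau'}\rangle\le4s^5$ for $\tau\ne\tau'$. A heavy term
has $\langle w,v_\tau\rangle>2D/s$. If there are $\ell\ge1$ heavy terms,
Cauchy--Schwarz applied to the sum of their vectors gives
\[
 (2\ell D/s)^2<D(\ell D+4s^5\ell^2).
\]
Thus $4/s^2<1/\ell+4s^5/D\le1/\ell+3/s^2$, so $\ell<s^2$. This holds for
every choice of shifts.

It remains to bound the number of seeds that have a heavy term. Round each
entry of $w$ down to a multiple of $1/s$, obtaining $w'$. Every heavy term
satisfies $w'(\tau)>2D/s$. With $m=sDM$, the number of possible $w'$ is
$\binom{2s}{s}^{DM}\le4^m$.

Fix $w'$, and choose the shifts independently and uniformly. For a fixed
term, $w'(\tau)$ is a sum of $D$ independent $[0,1]$-valued variables and has
mean at most $D/s$. A fixed seed therefore has a term with $w'(\tau)>2D/s$
with probability at most $\pi=|\cC|\exp(-2D/s^2)$. These events are
independent across seeds, and $|\Omega|\pi\le2^{2s^2}e^{-s^6}<1/4$. The
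probability that at least $m$ of them occur is at most
$(|\Omega|\pi)^m<4^{-m}$. By a union bound over $w'$, some choice of shifts
leaves fewer than $m$ such seeds for every $w'$.
\end{proof}

Fix these shifts from now on.

\subsection{Quantum indistinguishability}
Let $\mu_0$ be the uniform distribution on assignments. For a seed $\omega$,
define $\mu_\omega$ by choosing $c\in\cC$ uniformly, giving $I_\omega$ the
values prescribed by $(\omega,c)$, and choosing all other variables
independently and uniformly. The \emph{planted distribution} is the average
of $\mu_\omega$ over all seeds. A quantum query to $y$ maps
$|j\rangle|b\rangle$ to $|j\rangle|b+y_j\rangle$.

\begin{lemma}\label{lem:planted}
For a quantum algorithm making $T\le M$ queries to $y$, the acceptance
probabilities under $\mu_0$ and under the planted distribution differ by at
most $4^{1-s}$.
\end{lemma}
\begin{proof}
Defer all measurements, and regard the state after step $t$ as a
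vector-valued function $\psi_t(y)$. Then $\psi_0$ is constant and
$\psi_t=U_t\psi_{t-1}$, where $U_t(y)$ is one query followed by a fixed
unitary. Write $\|\cdot\|_0$ and $\|\cdot\|_\omega$ for the $L^2$ norms under
$\mu_0$ and $\mu_\omega$. Since $U_t(y)$ is unitary for every $y$, it
preserves both norms.

Expand functions in the characters of the group $\Sigma^V$. The
\emph{support} of a character is the set of variables on which it depends.
A query is a sum of operators that each depend on one variable, so it adds at
most one variable to a support. In particular, all characters in $\psi_t$
have support size at most $T$.

\emph{Comparison for a fixed seed.}
Fix $\omega$. Let $\mathcal V$ be the space of functions whose characters
have at most $s$ variables of $I_\omega$ in their support. A product of two
such characters depends on at most $2s$ variables of $I_\omega$. By
Lemma~\ref{lem:code}, it has the same mean under $\mu_\omega$ and $\mu_0$.
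Consequently
\begin{equation}\label{eq:isometry}
 \|\phi\|_\omega=\|\phi\|_0\qquad(\phi\in\mathcal V).
\end{equation}
Obtain $\phi_t$ from $\psi_t$ by keeping the characters with at most $s-1$
variables of $I_\omega$ in their support. Put
$\eta_t=\|\psi_t-\phi_t\|_0$, and note that $\phi_0=\psi_0$. The function
$U_t\phi_{t-1}-\phi_t$ belongs to $\mathcal V$, and its $\|\cdot\|_0$ norm is
at most $\eta_{t-1}+\eta_t$. By \eqref{eq:isometry},
\[
 \|\psi_t-\phi_t\|_\omega
 \le\|\psi_{t-1}-\phi_{t-1}\|_\omega+\eta_{t-1}+\eta_t .
\]
Let $\Pi$ be the accepting projector. It does not depend on $y$, so
$\Pi\phi_T\in\mathcal V$. Another use of \eqref{eq:isometry} gives
\[
 \bigl|\,\|\Pi\psi_T\|_\omega-\|\Pi\psi_T\|_0\bigr|
 \le\|\psi_T-\phi_T\|_\omega+\eta_T\le2\sum_{t=1}^T\eta_t .
\]
Both norms on the left are at most one. Their squares are the acceptance
probabilities, which therefore differ by at most $4\sum_t\eta_t$.

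\emph{Averaging over the seed.}
Consider a support with $m_i$ variables in $\{i\}\times[M]$, where
$\sum_im_i\le M$. Since $u(\omega)$ is $s$-wise uniform, this support meets
$I_\omega$ in at least $s$ variables with probability at most
\[
 \sum_{\substack{Y\subseteq[D]\\|Y|=s}}\ \prod_{i\in Y}\frac{m_i}M
 \le\frac1{s!}\Bigl(\sum_i\frac{m_i}M\Bigr)^s\le\frac1{s!}.
\]
The Fourier coefficients of $\psi_t$ do not depend on $\omega$. Parseval's
identity gives $\E_\omega\eta_t^2\le1/s!\le64^{-s}$. The average difference
of acceptance probabilities is thus at most $4T\,8^{-s}\le4^{1-s}$.
\end{proof}

\section{The constraint and its classical algorithm}\label{sec:constraint}
\subsection{Rows and transversals}
Let $W=\Sigma\times[s]$, with rows $W_\sigma=\{\sigma\}\times[s]$. A
\emph{transversal} is a subset of $W$ that meets every row exactly once.

\begin{lemma}\label{lem:grid}
There is a family $\cX$ of at most $s^4$ transversals such that every
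normalized monotone submodular function $g$ on $W$ satisfies
\[
 \sum_{\sigma\in\Sigma}g(W_\sigma)\le s^{3/2}\max_{X\in\cX}g(X).
\]
\end{lemma}
\begin{proof}
First let $h$ be a normalized monotone submodular function on a $4\times4$
grid with rows $Y_1,\dots,Y_4$. Visit the rows in order, and select from each
a cell of largest marginal gain. Let $\delta_i$ be the gain in row $i$, and
let $X$ be the resulting transversal. By \eqref{eq:subadd}, applied to the
cells selected before row $i$, we have $h(Y_i)\le h(X)+4\delta_i$. Since
$\sum_i\delta_i=h(X)$,
\begin{equation}\label{eq:four}
 \tfrac14\textstyle\sum_i h(Y_i)\le2h(X).
\end{equation}

Write $s=4^r$, and identify $W$ with the product of $r$ small grids so that
rows of $W$ are products of rows. Let $\cX$ consist of all products of
transversals. These are transversals of $W$, and there are $256^r=s^4$ of
them.

Let $Z_1,\dots,Z_r$ be independent uniform rows of the small grid. Suppose
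that transversals $X_1,\dots,X_{t-1}$ have been chosen. The function
\[
 h(Y)=\E\,g(X_1\times\dots\times X_{t-1}\times Y\times
 Z_{t+1}\times\dots\times Z_r)
\]
is normalized, monotone and submodular. By \eqref{eq:four}, some transversal
$X_t$ has $\E h(Z_t)\le2h(X_t)$. After $r$ steps,
$\E g(Z_1\times\dots\times Z_r)\le\sqrt s\,g(X_1\times\dots\times X_r)$.
\end{proof}

\subsection{Definition of the constraint}
Set
\[
 K=3D\sqrt s,\qquad H=Ds,\qquad P=s^{10},\qquad
 \zeta=\frac1{6P^4},\qquad a=s^{43}.
\]
Let $E=\F_a\times\F_a$. The graphs of the polynomials of degree at most
$2s^2$ form the standard polynomial design: there are more than $2^{2s^2}$
of them, each has size $a$, and two of them share at most
$2s^2\le\zeta a$ points. We call these graphs \emph{blocks}.

A \emph{cell} is a member of $V\times W$. There are
$DMs^2\le2^{2s^2}$ cells. Assign distinct blocks $A_\iota$ to the cells
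$\iota$, and distinct blocks $B_\tau$ to the terms $\tau$. For a set $J$ of
cells, write $A(J)=\bigcup_{\iota\in J}A_\iota$. A term determines the set of
$H$ cells
\[
 J_\tau=\bigcup_{i=1}^D\{j_i(\tau)\}\times W_{\sigma_i(\tau)}.
\]

The ground set is $N=E\times E$, of size $s^{172}$. The family $\cF$ consists
of all subsets of the following sets.
\begin{itemize}
\item A \emph{transversal set} is $A(J)\times E$, where $J$ is a union of at
most $K$ sets $\{j\}\times X$ with $j\in V$ and $X\in\cX$. A variable may
occur more than once in this union.
\item A \emph{term set} is $O_\tau=A(J_\tau)\times B_\tau$ for a term $\tau$.
\end{itemize}

\subsection{Algorithm description}
Given a nonnegative monotone submodular $f$ on $N$, define
$g(J)=f(A(J)\times E)$ on sets of cells. We have
$A(J\cup J')=A(J)\cup A(J')$ and $A(J\cap J')\subseteq A(J)\cap A(J')$, so
$g$ is also monotone and submodular. One value of $g$ costs one query.

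\medskip
\noindent\begin{minipage}{\linewidth}
\hrule\smallskip
\textbf{Algorithm 1. Greedy selection with heavy-term checks}
\begin{enumerate}[itemsep=0.2em]
\item Set $G\gets\varnothing$ and query $g(G)$.
\item Repeat $K$ times:
\begin{enumerate}[label=(\alph*),itemsep=0.2em]
\item Compute $g(\{j\}\times X\mid G)$ for all $j\in V$ and $X\in\cX$. Let
$\Delta$ be the largest gain, attained at $(j^*,X^*)$.
\item If $\Delta=0$, put $w=0$. Otherwise compute, for all $j$ and $\sigma$,
\[
 w(j,\sigma)=\frac{g(\{j\}\times W_\sigma\mid G)}{s^{3/2}\Delta}.
\]
\item Query $f(O_\tau)$ for every term $\tau$ that is heavy for $w$.
\item Set $G\gets G\cup(\{j^*\}\times X^*)$.
\end{enumerate}
\item Return the best of $A(G)\times E$ and the queried term sets.
\end{enumerate}
\hrule
\end{minipage}

\subsection{Approximation guarantee and query count}
\begin{lemma}\label{lem:classical}
Algorithm~1 returns a feasible set of value at least $(1-1/e)\OPT$ and makes
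at most $s^{21}M$ queries.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:grid} to $Y\mapsto g(\{j\}\times Y\mid G)$. It shows
that $w$ is a fractional assignment, and that all row gains vanish when
$\Delta=0$. By Lemma~\ref{lem:list}, a round makes at most
$DM(s^4+s+s^3)\le2DMs^4$ queries. The total is at most
$1+2KDMs^4\le s^{21}M$. The output is feasible by the definition of $\cF$.

By monotonicity, the optimum is attained at a transversal set or a term set.
Fix such an optimal set. If it is a term set that is heavy in some round,
the output is optimal. Otherwise we claim that every round satisfies
\begin{equation}\label{eq:progress}
 \OPT\le g(G)+K\Delta .
\end{equation}
For a transversal set, this is \eqref{eq:subadd}. For a term set whose term
is not heavy, monotonicity and \eqref{eq:subadd} give
\[
 f(O_\tau)\le g(J_\tau)\le g(G)+s^{3/2}\Delta\,w(\tau)
 \le g(G)+3D\sqrt s\,\Delta .
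\]
Each round increases $g(G)$ by $\Delta$. Hence \eqref{eq:progress} and
$g(\varnothing)\ge0$ imply that, at the end,
$\OPT-g(G)\le(1-1/K)^K\OPT\le\OPT/e$.
\end{proof}

\section{The quantum query lower bound}\label{sec:lower}
\subsection{Locally computable submodular functions}
Consider any family $(A_\iota)$ of distinct blocks, a set $Z$ of indices
called \emph{dead}, and an integer $1\le h\le P$. For $z\in[0,1]^E$ and
$Y\subseteq E$, put $z(Y)=a^{-1}\sum_{x\in Y}z_x$. Call $J$
\emph{admissible} if $J\subseteq Z$ and $|J|\le2P^2$. Define
\[
 \kappa(m)=\frac{2m}P-\frac{\zeta m^2}2,\qquad
 \Psi^A_{h,Z}(z)=\min\Bigl\{h,\ \min_{J\text{ admissible}}
 \bigl[\kappa(|J|)+z(E\setminus A(J))\bigr]\Bigr\}.
\]
Thus the mass of a dead block can be discarded for a small charge. Directly
from the definition,\begin{equation}\label{eq:increments}
 1/P\le\kappa(m)-\kappa(m-1)\le2/P\qquad(1\le m\le2P^2).
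\end{equation}

\begin{lemma}\label{lem:valley}
The function $\Psi=\Psi^A_{h,Z}$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item If every coordinate $z_x(S)\in[0,1]$ is a normalized monotone
submodular function of $S$, then so is $\Psi(z(S))$.
\item Always $0\le\Psi(z)\le z(E)$. If $z$ vanishes outside $A(J_0)$ and
$|J_0|\le2P^2$, then $\Psi(z)\le|J_0\setminus Z|+2|J_0|/P$.
\item If $J_0\cap Z=\varnothing$, $|J_0|=h$, and $z\ge\lambda\ge0$ on
$A(J_0)$, then $\Psi(z)\ge\lambda(h-1/P)$.
\item Given $z$, the value $\Psi(z)$ can be computed by testing at most
$6P^3$ indices for membership in $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $F(S)=\Psi(z(S))$. Normalization and monotonicity are immediate.
If $F(S)=h$, then $F(S\cup S')=h$ and $F(S\cap S')\le F(S')$, which gives the
submodular inequality. The same applies if $F(S')=h$.

Otherwise let $J,J'$ attain the inner minima for $S,S'$. By
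\eqref{eq:increments}, both have size less than $hP\le P^2$. Therefore
$J\cup J'$ and $J\cap J'$ are admissible. We use them for $S\cup S'$ and
$S\cap S'$, respectively. With $m=|J\setminus J'|\,|J'\setminus J|$,
expanding the squares gives
\begin{equation}\label{eq:slack}
 \kappa(|J|)+\kappa(|J'|)-\kappa(|J\cup J'|)-\kappa(|J\cap J'|)=\zeta m .
\end{equation}
For each $x\in E$, compare
\begin{align*}
 \ell_x&=z_x(S)\one[x\notin A(J)]+z_x(S')\one[x\notin A(J')],\\
 r_x&=z_x(S\cup S')\one[x\notin A(J\cup J')]
      +z_x(S\cap S')\one[x\notin A(J\cap J')].
\end{align*}
If $x$ lies in neither $A(J)$ nor $A(J')$, submodularity of $z_x$ gives
$r_x\le\ell_x$. If it lies in exactly one, monotonicity gives the same
inequality. If $x\in A(J\cap J')$, both quantities vanish. Every remaining
$x$ lies in a block indexed by $J\setminus J'$ and in a block indexed by
$J'\setminus J$. There are at most $\zeta am$ such points, and each has
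$r_x\le1$. Thus $a^{-1}\sum_x(r_x-\ell_x)\le\zeta m$. Together with
\eqref{eq:slack}, this proves submodularity.

(b) Nonnegativity follows from \eqref{eq:increments}. For the upper bounds,
use $J=\varnothing$ and $J=J_0\cap Z$.

(c) Let $J$ be admissible. Each block indexed by $J_0$ has at least
\[
 \bigl(1-\zeta(h+2P^2)\bigr)a\ge(1-P^{-2})a
\]
points that lie in no other block indexed by $J_0\cup J$. Hence
$z(E\setminus A(J))\ge\lambda h(1-P^{-2})\ge\lambda(h-1/P)$.

(d) If $z(E)\ge3P^2$, every admissible $J$ leaves mass at least $P^2\ge h$,
so $\Psi(z)=h$. Suppose that $z(E)<3P^2$, and call $\iota$ \emph{relevant}
if $z(A_\iota)>1/P$. By \eqref{eq:increments}, deleting an irrelevant index
from $J$ does not increase the expression being minimized. It is therefore
enough to test the relevant indices. If there were $m=6P^3$ of them, the
union of their blocks would have mass at least
\[
 m/P-\zeta m^2/2=3P^2,
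\]
a contradiction.
\end{proof}

\subsection{The hard family}
Fix an assignment $y$. Let $Z'_y$ be the set of terms that $y$ does not
satisfy. Let $Z_y$ be the set of cells outside
$\bigcup_{j\in V}\{j\}\times W_{y_j}$. For $S\subseteq E\times E$ and
$x\in E$, write $S_x=\{x':(x,x')\in S\}$. Define
\[
 \varphi_y(Y)=\Psi^B_{1,Z'_y}(\one_Y)\quad(Y\subseteq E),\qquad
 f_y(S)=\Psi^A_{H,Z_y}\bigl((\varphi_y(S_x))_{x\in E}\bigr).
\]
The inner function uses the blocks of the terms, and the outer function uses
the blocks of the cells. All values of $f_y$ are multiples of
$1/(12P^4a^2)$ in $[0,H]$. They have a common exact encoding of $O(\log s)$
bits.

\begin{lemma}\label{lem:hard}
The function $f_y$ is normalized, monotone and submodular. Its optimum over
$\cF$ is at least $H-1$ if $y$ satisfies a term, and at most $K+1$ otherwise.
A quantum value query to $f_y$ can be simulated exactly with at most
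$s^{125}$ queries to $y$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:valley}(a), with coordinates $\one[x\in Y]$, shows that
$\varphi_y$ is normalized, monotone and submodular. Its values lie in
$[0,1]$. The same holds for each map $S\mapsto\varphi_y(S_x)$, so a second
application proves the first assertion.

Suppose that $y$ satisfies $\tau$. Part (c) gives
$\varphi_y(B_\tau)\ge1-1/P$. No cell of $J_\tau$ is dead, so part (c) also
gives
\[
 f_y(O_\tau)\ge(1-1/P)(H-1/P)\ge H-1 .
\]
If $y$ does not satisfy $\tau$, part (b) gives $\varphi_y(B_\tau)\le2/P$ and
then $f_y(O_\tau)\le2H/P\le1$. Finally, a set $\{j\}\times X$ has $s$ cells,
of which exactly one is not dead. By part (b), every transversal set has
value at most $K+2Ks/P\le K+1$. Monotonicity extends these upper bounds to
subsets.

Whether a term is dead can be decided from $D$ variables, and whether a cell
is dead from one. By part (d), a deterministic algorithm can compute the
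$a^2$ inner values and then $f_y(S)$ with at most
$6P^3(a^2D+1)\le6s^{124}$ queries to $y$. Run this algorithm reversibly, add
the encoded answer to the answer register, and reverse the computation. The
cost is at most $12s^{124}\le s^{125}$.
\end{proof}

\subsection{Proofs of the main bounds}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s$ be the least power of four with $s\ge16\log^2L$. Let $M$ be the
largest power of two with $M\le L/s^{21}$. For large $L$, we have $s\ge256$,
$1\le M\le L\le2^s$, and $2s^{172}\le\log^{400}L\le n$. Take the constraint
of Section~\ref{sec:constraint}, and pad its ground set with elements that
belong to no feasible set. The functions $f_y$ ignore these elements.
Lemma~\ref{lem:classical} proves (i).

Consider an algorithm as in (ii) that makes at most $Q$ queries. Given access
to $y$, run it on $f_y$ and evaluate its output. Accept if the output is
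feasible and has value greater than $K+1$. By Lemma~\ref{lem:hard}, this test
makes at most $(Q+1)s^{125}$ queries to $y$.

A planted assignment satisfies a term. A successful output then has value at
least
\[
 \frac{H-1}{\log L}\ge\frac{4(Ds-1)}{\sqrt s}>K+1 .
\]
So the test accepts with probability at least $1/L\ge2^{-s}$. A uniform
assignment satisfies some term with probability at most
$2^{2s^2}s^{-D}\le4^{-s}$, and otherwise the test rejects. The two
acceptance probabilities differ by at least $2^{-s}-4^{-s}>4^{1-s}$.
Lemma~\ref{lem:planted} gives $(Q+1)s^{125}>M$. Since $s<64\log^2L$,
\[
 Q>\frac{L}{2s^{146}}-1\ge\frac{L}{\log^{400}L}
\]
for large $L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Keep the preceding parameters. Among the padding elements, choose a copy $E'$
of $E$ and distinct blocks $C_1,\dots,C_{L'}\subseteq E'$. This is possible
because $n\ge2s^{172}$ and $L'\le2^{2s}$. Obtain $\cF'$ from $\cF$ by adding
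all subsets of these blocks.

For the upper bounds, run Algorithm~1, find the most valuable $C_i$, and
return the better set. This takes $O(L')$ classical queries. By
Lemma~\ref{lem:max}, it takes $L+O(\sqrt{L'})=O(L)$ quantum queries. The
quantum lower bound is unchanged, since every $f_y$ vanishes on the new
feasible sets.

For the classical lower bound, hide a uniform index $i^*\in[L']$ and take
\[
 f(S)=\Psi^C_{1,[L']\setminus\{i^*\}}(\one_{S\cap E'}).
\]
By Lemma~\ref{lem:valley}, this function is monotone and submodular, with
$f(C_{i^*})\ge1-1/P$ and $f(C_i)\le2/P$ for $i\ne i^*$. It vanishes on $\cF$.
Since $(1-1/P)/\log L>2/P$, a successful output lies in $C_{i^*}$ and in no
other $C_i$. It therefore identifies $i^*$. Each value query can be answered
by $6P^3$ tests of the form ``$i=i^*$?''. Identifying $i^*$ with probability
$2/3$ takes $\Omega(L')$ classical tests. Hence
$R_\alpha(\cF')=\Omega(L'/P^3)$.
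\end{proof}

\section{Two settings with a quadratic speedup}\label{sec:quadratic}
\subsection{XOS objectives}
XOS functions are closed under pointwise maximum. This lets one public
function serve as the reference for every objective.

\begin{proof}[Proof of Theorem~\ref{thm:xos}]
We may delete the elements that lie in no feasible set, and we may assume
$\OPT>0$. Let $\rho(S)$ be the least total weight of a fractional cover of
$S$ by members of $\cF$. By linear programming duality,
\[
 \rho(S)=\max\Bigl\{\sum_{x\in S}z_x:\ z\ge0,\
 \sum_{x\in U}z_x\le1\text{ for all }U\in\cF\Bigr\}.
\]
Thus $\rho$ is a rational XOS function. It is positive on nonempty sets and
at most one on $\cF$. Define the \emph{score} of $S$ as $f(S)/\rho(S)$, with
score zero for the empty set. Call $S$ \emph{good} if its score is at least
$\alpha\OPT$.

Run the classical algorithm on $\rho$, and list its queries and its output.
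This needs no query to $f$. We claim that the list contains a good set with
probability at least $2/3$.

Choose a positive rational $v<\alpha\OPT$ such that no score lies in
$(v,\alpha\OPT)$. The XOS function $f'=\max\{\rho,f/v\}$ differs from $\rho$
exactly on the good sets. A successful output for $f'$ is feasible and has
value at least $\alpha\OPT/v>1$, so it is good. With the same random choices,
the runs on $f'$ and $\rho$ coincide until a good set is queried or returned.
This proves the claim. Only finitely many functions $f$ have a given encoding
width, so one larger public width accommodates $\rho$ and all the functions
$f'$.

Generate three independent lists, and use Lemma~\ref{lem:max} to find a set
$S$ of largest score in their union. A basic optimal fractional cover
$(\lambda_U)$ of $S$ uses at most $n$ feasible sets. Taking an additive
function below $f$ that attains $f(S)$ gives $f(S)\le\sum_U\lambda_Uf(U)$.
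If $S$ is good, some $U$ in this cover therefore has
$f(U)\ge f(S)/\rho(S)\ge\alpha\OPT$. A second use of Lemma~\ref{lem:max}
finds such a set. With error $1/10$ in each search, the total failure
probability is at most $1/27+1/5<1/3$. The number of queries is
$O(\sqrt{R+1}+\sqrt n)$.
\end{proof}

\subsection{Sparse cardinality budgets}
\begin{proof}[Proof of Theorem~\ref{thm:card}]
In the stated limit, the factors $n^{O(1)}$ and $2^{O(k)}$ are both
$(n/k)^{o(k)}$.

\emph{Upper bounds.}
Put $t=\lceil e\eps k\rceil$, which is less than $k$ for large $k$. Following
\citet{NW}, extend each $t$-element set $X$ by $k-t$ greedy steps. One
extension costs $O(nk)$ queries.

Let $O$ be an optimal set of size $k$. In a uniformly random ordering of $O$,
the expected marginal gains are nonincreasing. Hence some $t$-element set
$X\subseteq O$ has $f(X)\ge(t/k)\OPT$. For this $X$, \eqref{eq:subadd} shows
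that each greedy step gains at least a $1/(k-t)$ fraction of the remaining
gap to $\OPT$. Its extension has value at least
\[
 \OPT-\frac{\OPT-f(X)}e\ge\Bigl(1-\frac1e+\frac{t}{ek}\Bigr)\OPT
 \ge\alpha\OPT .
\]
There are $\binom nt\le(en/t)^t=(n/k)^{(e\eps+o(1))k}$ starting sets.
Enumerating them gives the classical bound. Applying Lemma~\ref{lem:max} to
the values of their extensions gives the quantum bound.

\emph{The hard family.}
Fix $0<\theta<e\eps$. Define the continuously differentiable concave function
\[
 G(u)=\begin{cases}
 u,&0\le u\le\theta,\\
 1-(1-\theta)e^{-(u-\theta)/(1-\theta)},&u\ge\theta .
 \end{cases}
\]
For $0\le x\le1$ and $y\ge0$, put
\[
 F(x,y)=G(\min\{x,\theta\}+y)+\max\{x-\theta,0\}\,G'(\theta+y).
\]
Its partial derivatives are
\[
 F_x=G'(\min\{x,\theta\}+y),\qquad
 F_y=\min\Bigl\{1,\frac{1-x}{1-\theta}\Bigr\}F_x .
\]
Both are continuous, nonnegative, and nonincreasing in each variable.
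Moreover, $F(1,0)=1$. Concavity of $G$ gives $F(x,y)\ge G(x+y)$, with equality
when $x\le\theta$.

Since $G(1)=1-(1-\theta)/e<\alpha$, we can fix $\beta\in(0,1)$ with
$G(1)<\alpha\beta$. Fix also a constant $\Lambda$ with $G(\Lambda)\ge\beta$.
For a uniformly random $k$-element set $O$, let
\[
 g_O(S)=\min\Bigl\{\beta,\,
 F\Bigl(\frac{|S\cap O|}k,\frac{|S\setminus O|}k\Bigr)\Bigr\},\qquad
 g_0(S)=\min\{\beta,G(|S|/k)\}.
\]
The derivative properties give monotonicity and submodularity before
truncation, and truncation preserves both. Also $g_O(O)=\beta$, while
$g_0\le G(1)$ on feasible sets.

\emph{Digital encoding.}
We use the slack-and-rounding device of \citet[Section~10.4]{JSYYZZ}. For a
large integer $B$, put
\[
 f_O(S)=\lfloor Bg_O(S)\rfloor+|S|(2n-|S|),
\]
and define $f_0$ from $g_0$ in the same way. Both summands are monotone. For
distinct $i,j\notin S$, the second summand contributes $2$ to
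\[
 f_O(S\cup\{i\})+f_O(S\cup\{j\})-f_O(S)-f_O(S\cup\{i,j\}),
\]
and rounding loses less than $2$. Thus $f_O$ is submodular. Choose $B$ so
that $BG(1)+n^2<\alpha(B\beta-1)$. Every feasible $\alpha$-approximation for
$f_O$ then satisfies $f_O(S)\ne f_0(S)$.

\emph{The agreement region.}
The two functions agree if $|S\cap O|\le\theta k$. They also agree if
$|S|\ge\Lambda k$, because both $g_O(S)$ and $g_0(S)$ then equal $\beta$. A
fixed $m$-element set lies in $O$ with probability at most $(k/n)^m$. A union
bound over subsets of $S$ therefore gives, for every $S$,
\[
 \Prb_O[f_O(S)\ne f_0(S)]\le2^{\Lambda k}(k/n)^{\theta k}
 =(n/k)^{-(\theta-o(1))k}.
\]
By Lemma~\ref{lem:hybrid},
\[
 Q_\alpha\ge(n/k)^{(\theta/2-o(1))k},\qquad
 R_\alpha\ge(n/k)^{(\theta-o(1))k}.
\]
These bounds hold for every fixed $\theta<e\eps$, which completes the proof.
\end{proof}

\end{document}
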